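\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The Computational Price of Outliers in Linear Adversarial Training:\\
A Quadratic Sample Bound for Linearly Described Attacks\\ and a Black-Box Lower Bound}
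\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On clean sub-Gaussian data, adversarial training of a linear classifier succeeds with about $\omega^2$ samples, where $\omega$ is the Gaussian width of the set of predictors that the attack cannot move much. This can be far smaller than the dimension $d$. We ask how much of this advantage an efficient algorithm can keep when an $\eta\le1/6$ fraction of the training set is replaced by adversarial outliers.

Suppose that the perturbation set is given, up to a factor of two, by a system of linear inequalities, with auxiliary variables allowed. For convex Lipschitz margin losses and sub-Gaussian data with a known variance proxy, we give a polynomial-time algorithm with excess adversarial risk $O(\sqrt\eta+\varepsilon)$ from $\widetilde O\big((1+\omega^2)/\varepsilon^2+\eta^2\omega^4/\varepsilon^4\big)$ samples. The dimension and the number of inequalities enter only through logarithms. Thus the quadratic overhead known from sparse estimation suffices for every such threat model, and for robust mean estimation in every such norm. The key step is geometric: a polytope of width $\omega$ that contains the origin and is a projection of a polyhedron with $r$ inequalities lies in the convex hull of $r$ points of norm $O(\omega\sqrt{\log r})$.

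The description cannot be replaced by an attack oracle. For every fixed outlier rate, we construct Gaussian instances with $\omega=O(\log d)$ on which any algorithm that makes polynomially many attack or projection calls needs $\Omega(d)$ samples, whatever classifier it outputs. Without outliers, $O(\log^2 d)$ samples suffice for such algorithms.
\end{abstract}

\section{Introduction}

A classifier can be attacked at two moments. Its training set may contain outliers, and its test inputs may be perturbed. Robust learning addresses the first problem, and adversarial training (AT) \citep{madry} addresses the second. \citet{orat} point out that the two occur together. Their method, outlier robust adversarial training (ORAT), runs AT on a ranked range of the losses, at the same cost per step as AT. Their generalization bound assumes an i.i.d.\ sample. They leave open a guarantee for inliers mixed with outliers, an analysis of the optimization error, and a way to choose how many points to discard.

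These points lead to one question: \emph{can a polynomial-time algorithm resist both adversaries with about as much data as AT needs against one?} The question is already unsettled for linear classifiers on Gaussian data. A strong attack leaves few useful predictors, so the sample size that AT requires is governed by a Gaussian width $\omega$ and not by the dimension $d$. Removing outliers at that sample size calls for the direction of largest variance among the useful predictors, which is a non-convex problem. Searching over all Euclidean directions is easy, but its guarantee requires order $d$ samples. For $\ell_\infty$ attacks on isotropic data, the useful predictors are nearly sparse, and techniques from sparse estimation give about $\omega^4$ samples \citep{bdls}. Those techniques rely on a known sparsifying basis. No such basis is apparent if the data are anisotropic, or if the attack combines several constraints.

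We show that a sparsifying dictionary always exists when the threat model is described by linear inequalities. The algorithm does not have to find it, because a standard semidefinite relaxation uses it implicitly. We also show that this access matters. Methods such as ORAT touch the threat model only through attacks and projections. Without outliers this access is enough. With outliers, it can be exponentially less sample-efficient. The contributions are as follows.
\begin{itemize}
\item We prove that a polytope that contains the origin, has width $\omega$, and has a linear description of size $r$ lies in the convex hull of $r$ points of norm $O(\omega\sqrt{\log r})$ (Theorem~\ref{thm:hull}).
\item For linear predictors, convex Lipschitz losses and sub-Gaussian data with a known variance proxy, we give a polynomial-time algorithm whose sample size is at most the square of the clean bound, up to logarithms, for every linearly described threat model (Theorem~\ref{thm:main}). Its error has a floor of order $\sqrt\eta$. It need not know the outlier rate $\eta\le1/6$.
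\item We prove unconditionally that, with polynomially many attack or projection calls, a constant fraction of outliers can raise the required sample size from polylogarithmic to linear in $d$ (Theorem~\ref{thm:oracle}). This holds for classifiers of any form.
\end{itemize}
Table~\ref{tab} summarizes the results. Known lower bounds for sparse estimation indicate that the square cannot be removed, and we record a low-degree version for our setting (Proposition~\ref{prop:ld}). The paper is theoretical and reports no experiments.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Outliers & Computation & Access to the threat model & Samples\\
\midrule
no & polynomial & attack oracle & $O(\omega^2)$, standard\\
yes & unbounded & unrestricted & $O(\omega^2)$, standard\\
yes & polynomial & linear description & $\widetilde O(\omega^4)$, Theorem~\ref{thm:main}\\
yes & polynomial & attack and projection oracles & $\Theta(d)$ in the worst case, Theorem~\ref{thm:oracle}\\
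\bottomrule
\end{tabular}
\caption{Samples for a small constant excess risk, with $\omega\ge1$ and a sufficiently small constant outlier rate. The worst case in the last row already occurs at $\omega=O(\log d)$.}
\label{tab}
\end{table}

\section{Background}

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $g$ for a standard Gaussian vector. The width of a set $T$ is $\omega(T)=\E\sup_{w\in T}\ip gw$. The letter $C$ denotes absolute constants that may change from line to line.

\textbf{Adversarial Training.}
An example is a pair $(x,y)\in\R^d\times\{\pm1\}$. Put $z=yx$ and $\mu=\E z$. We assume throughout that
\begin{equation}\label{eq:subg}
\E\exp\ip{v}{z-\mu}\le \exp(|v|^2/2)\qquad\text{for all }v\in\R^d .
\end{equation}
The mean is unknown and may be arbitrarily large, and nothing else is assumed about the labels. A \emph{threat model} is a compact convex set $U=-U\subset\R^d$ of allowed perturbations. If \eqref{eq:subg} holds with $v^\top\Sigma_0v$ in place of $|v|^2$ for a known $\Sigma_0\succ0$, we first apply $\Sigma_0^{-1/2}$ to the data and to $U$.

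Let $h(w)=\max_{\delta\in U}\ip w\delta$. Let the loss $\ell$ be convex, non-increasing and $1$-Lipschitz, such as the hinge or logistic loss. The adversarial risk of a linear predictor is
\[
\cR(w)=\E\max_{\delta\in U}\ell\big(y\ip w{x+\delta}\big)=\E\,\ell\big(\ip wz-h(w)\big).
\]
For a budget $B>0$, the hypothesis set and its width are
\[
W=\{w:\ |w|\le1,\ h(w)\le B\},\qquad \omega=\omega(W).
\]
For example, an $\ell_\infty$ attack of radius $\epsilon$ has $\omega^2\le 2(B/\epsilon)^2\ln(2d)$. The \emph{robust error} of any classifier $f$ is $\Pr[\exists\delta\in U: f(x+\delta)\ne y]$. For a linear classifier it is at most the adversarial hinge risk.

\textbf{Robust Learning.}
We use the strong contamination model. A clean sample $z_1^\circ,\dots,z_n^\circ$ is drawn i.i.d. An adversary inspects it and replaces at most $\eta n$ examples, labels included. The learner sees the result $z_1,\dots,z_n$, which we call an $\eta$-corruption. The standard defense is a filter, which repeatedly finds a direction of excessive variance and downweights the points responsible \citep{kls,dkklms}. \citet{scv} extend this approach to norms whose dual ball admits approximate maximization of quadratic forms, with an error that depends on the approximation factor. We assume no such approximation algorithm.

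\textbf{Robust Learning under Adversarial Attacks.}
Earlier theory for linear models concentrates on corrupted labels. It covers random flips \citep{mgds}, agnostic noise under well-behaved marginals \citep{zfg}, and distribution-free agnostic noise, where the known proper learners take time exponential in the inverse radius \citep{dkm}. We allow corrupted features and study sample sizes far below the dimension. Appendix~\ref{app:related} discusses further related work and the origin of our tools.

\section{Method}

The method first filters the sample and then runs weighted AT. The filter takes a description of the hypothesis set as input.

\begin{definition}
A \emph{linear description of size $r$} of a set $P\subset\R^d$ is a list of affine functions $s_1,\dots,s_r$ of $(w,v)\in\R^d\times\R^p$ such that
\[
P=\{w:\ \text{there is } v \text{ with } s_j(w,v)\ge0\text{ for all }j\}.
\]
\end{definition}

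Because of the auxiliary variables $v$, the set $P$ can have exponentially many vertices and facets. Suppose we have a description of size $r_0$ of a set $U'$ with $U'\subseteq U\subseteq2U'$. Then we can write down a description of size $r=O(r_0)$ of a polytope $P$ with
\begin{equation}\label{eq:sandwich}
W\subseteq P\subseteq 2W .
\end{equation}
This covers $\ell_1$, $\ell_2$, $\ell_\infty$ and transport perturbations, together with their linear images, intersections, sums and convex hulls. Appendix~\ref{app:examples} gives the details.

Ideally, the filter would maximize the empirical variance of $\ip wz$ over $w\in W$. We use instead the degree-two relaxation in the style of \citet{sa} and \citet{ls}. Consider linear functionals $\pE$ on the polynomials of degree at most two in $(w,v)$ such that
\begin{equation}\label{eq:relax}
\pE[1]=1,\qquad \pE[f^2]\ge0\ \text{for all affine } f,\qquad \pE[s_js_k]\ge0\ \text{for all }j,k,\qquad \pE|w|^2\le1 .
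\end{equation}
Let $\cM_P$ be the set of the resulting matrices $\pE[ww^\top]$. They are positive semidefinite and have trace at most one. Point evaluations show that $ww^\top\in\cM_P$ for every $w\in W$. Linear optimization over $\cM_P$ is a semidefinite program.

We do not claim that this relaxation approximates every quadratic form. We only need it to be accurate on the clean sample, and the next result is the reason that it is.

\begin{theorem}\label{thm:hull}
Let $P\ne\{0\}$ be a bounded set that contains $0$ and has a linear description $s_1,\dots,s_r$. There are numbers $c_j\ge0$ and vectors $u_j\in\R^d$ with
\[
|u_j|\le 4\,\omega(P)\sqrt{\ln(100r)}
\]
such that, for all $(w,v)\in\R^d\times\R^p$,
\begin{equation}\label{eq:bary}
\sum_{j=1}^r c_js_j(w,v)=1,\qquad \sum_{j=1}^r c_js_j(w,v)\,u_j=w .
\end{equation}
In particular, $P\subseteq\conv\{u_1,\dots,u_r\}$ and $\cM_P\subseteq\conv\{u_ju_k^\top: 1\le j,k\le r\}$.
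\end{theorem}

The proof is in Appendix~\ref{app:hull}. The rescaled slacks are barycentric coordinates with respect to $r$ short vectors. Hence, to control the clean sample on all of $\cM_P$, it is enough to control $r^2$ scalar averages. The vectors $u_j$ appear only in the analysis.

For weights $q\in[0,1]^n$, define
\[
\bar z_q=\frac{\sum_i q_iz_i}{\sum_iq_i},\qquad
V_q(M)=\frac1n\sum_iq_i(z_i-\bar z_q)^\top M(z_i-\bar z_q),\qquad
\widehat\cR_q(w)=\frac{\sum_iq_i\,\ell(\ip w{z_i}-h(w))}{\sum_iq_i}.
\]
Algorithm~\ref{alg} is the standard soft filter, run over a set $\cM$ of positive semidefinite matrices. Each update sets at least one more weight to zero, so there are at most $n$ updates. The last step is a convex program, and an optimal attack on $w$ is a subgradient of $h$ at $w$. The number of outliers is not an input.

\begin{algorithm}[h]
\caption{Filtered adversarial training}\label{alg}
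\KwIn{a sample $z_1,\dots,z_n$, a set $\cM$ of positive semidefinite matrices, a level $\sigma\ge1$}
\KwOut{weights $q$ and a predictor $\hat w\in W$}
$q\leftarrow(1,\dots,1)$\;
\While{true}{
find $M\in\cM$ with $V_q(M)\ge\sup_{\cM}V_q-\sigma^2$\;
\lIf{$V_q(M)\le4\sigma^2$}{leave the loop}
$\tau_i\leftarrow(z_i-\bar z_q)^\top M(z_i-\bar z_q)$ for all $i$, and $\tau_*\leftarrow\max\{\tau_i:q_i>0\}$\;
$q_i\leftarrow q_i(1-\tau_i/\tau_*)$ for all $i$\;
}
find $\hat w\in W$ with $\widehat\cR_q(\hat w)\le\min_W\widehat\cR_q+1/\sqrt n$\;
\end{algorithm}

\section{Analysis}

We first bound the generalization error of Algorithm~\ref{alg}. We then show that oracle access to the threat model cannot give such a bound, and finally discuss the quadratic term. In statements about running time, the inputs are rational, and a value or subgradient of $\ell$ or $h$ counts as one step.

\subsection{Generalization Error}

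\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Assume \eqref{eq:subg}, let $\ell$ be convex, non-increasing and $1$-Lipschitz, and let $\eta\le1/6$. Suppose we are given a linear description of size $r$ of a set $P$ satisfying \eqref{eq:sandwich}. Put $\Lambda=\ln(100r)$ and let $n\ge\Lambda$. Run Algorithm~\ref{alg} with $\cM=\cM_P$ and $\sigma^2=1+C_0\,\omega^2\Lambda^{3/2}/\sqrt n$.

With probability at least $0.9$ over the clean sample, for every $\eta$-corruption of it, both $\sup_{w\in W}|\widehat\cR_q(w)-\cR(w)|$ and $\cR(\hat w)-\min_W\cR$ are at most
\begin{equation}\label{eq:bound}
C\left(\frac{\omega+\sqrt{\ln n}}{\sqrt n}+\sqrt\eta+\Big(\frac{\eta^2\omega^4\Lambda^3}{n}\Big)^{1/4}\right).
\end{equation}
This guarantee is achieved in time polynomial in the length of the input.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Excess risk $O(\sqrt\eta+\varepsilon)$ therefore takes
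\[
n=\widetilde O\Big(\frac{1+\omega^2}{\varepsilon^2}+\frac{\eta^2\omega^4}{\varepsilon^4}\Big)
\]
samples, where $\widetilde O$ hides powers of $\ln r$ and $\ln(1/\varepsilon)$. When $\eta\le\varepsilon/\omega$, the second term is no larger than the first. The algorithm needs an upper bound on $\omega$ that is correct up to a constant factor. It can obtain one by maximizing a few Gaussian linear forms over $P$.

Take $U$ to be the unit ball of a norm, $B=1$ and $\ell(s)=-s$. Then $\widehat\cR_q(w)-\cR(w)=\ip w{\mu-\bar z_q}$, which gives a result on mean estimation.

\begin{corollary}
Let $\|\cdot\|\le|\cdot|$ be a norm whose dual unit ball is given by a linear description of size $r$, and let $\omega=\E\|g\|$. Under \eqref{eq:subg}, for $\eta\le1/6$ and $n\ge\ln(100r)$, one can compute in polynomial time, from an $\eta$-corrupted sample, an estimate $\bar z_q$ such that $\|\bar z_q-\mu\|$ is at most \eqref{eq:bound} with probability at least $0.9$.
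\end{corollary}

The same analysis gives the standard baselines in Table~\ref{tab}.

\begin{proposition}\label{prop:base}
Keep the assumptions of Theorem~\ref{thm:main} on the data, on $\ell$ and on $\eta$. Let $U$ be any threat model and let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\eta=0$, then plain AT, with $q=(1,\dots,1)$, satisfies the bounds of Theorem~\ref{thm:main} with only the first term of \eqref{eq:bound}.
\item[(ii)] With $\cM=\{ww^\top:w\in W\}$ and $\sigma^2=C(1+\omega^2/n)$, the bounds hold without the third term.
\item[(iii)] With $\cM=\{ww^\top:w\in B_2\}$ and $\sigma^2=C(1+d/n)$, the bounds hold with $\sqrt{\eta d/n}$ as the third term.
\end{enumerate}
\end{proposition}

Variants (i) and (iii) are efficient and need only attacks on linear predictors. Variant (ii) solves a non-convex problem.

\subsection{A Lower Bound for Black-Box Attacks}

A \emph{black-box algorithm} sees the training set and may call two oracles. For $p\in\R^d\setminus\{0\}$, the attack oracle returns a maximizer of $\ip p\delta$ over $\delta\in U$, and the projection oracle returns the point of $U$ closest to $p$. The algorithm may be randomized, may use unlimited time between calls, and may output any measurable classifier. The model includes ORAT with projected gradient attacks, for any architecture and any ranked range.

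\begin{theorem}\label{thm:oracle}
Let $b\ge6$ be an integer and $\eta=1/b$. There are $c>0$ and $L_0$, depending only on $b$, such that the following holds whenever $L_0\le L\le\sqrt d/6$. There is a random instance, consisting of a threat model $U$, a distribution with $z\sim N(\mu,I)$ and an $\eta$-corruption rule, with two properties.
\begin{enumerate}
\item[(i)] With probability at least $0.999$: $\frac12B_2\subseteq U\subseteq\sqrt d\,B_2$; for $B=1$ we have $\omega\le L+2$; some $w\in W$ has adversarial hinge risk at most $0.001$; and the fixed classifier $\operatorname{sign}(x_1)$ has error at most $0.001$ on unperturbed inputs.
\item[(ii)] Let $n\le cd$ be a positive multiple of $b$. Every black-box algorithm that receives $n$ corrupted examples and makes at most $\exp(cL^2)$ oracle calls has expected robust error at least $0.45$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The set $U$ is a large ball that is flattened in one hidden direction, and this direction carries the robust signal. The mean of $O(L^2)$ clean examples correlates with it just enough for the attack oracle to reveal it. The outliers cancel this mean. The main work is to show that no other function of the data has comparable correlation with the hidden direction until $n$ is of order $d$.

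\begin{remark}
Take $L=\ln d$ and a sufficiently small constant $\eta$. If there is no test-time attack, the instance is trivial, whatever the outliers do. If there are no outliers, AT reaches robust error $0.01$ with $O(\ln^2d)$ samples and polynomially many calls, by Proposition~\ref{prop:base}(i). With both adversaries, $O(\ln^2d)$ samples still suffice given unlimited calls, by part (ii). With both adversaries and polynomially many calls, $\Omega(d)$ samples are necessary, and part (iii) shows that this order is tight.
\end{remark}

\subsection{Tightness of the Quadratic Term}

Robust estimation of a $k$-sparse mean needs about $k^2$ samples for efficient statistical query algorithms \citep{dks}, and for all efficient algorithms under a variant of the planted clique conjecture \citep{bb}. The next proposition adapts this known obstruction to $\ell_\infty$ attacks.

Let $U=[-k^{-1/2},k^{-1/2}]^d$ and $B=1$, so that $\omega^2\le2k\ln(2d)$. Let $t$ have entries $k^{-1/2}$ on a uniformly random $k$-subset of the coordinates, and zeros elsewhere. Let $y$ be uniform and, independently, $z\sim N(k^{-1/2}\one+6t,I)$. Then $t\in W$ has adversarial hinge risk below $0.001$. Split the $n$ examples into blocks of size $b=1/\eta$, and subtract $6bt$ from one uniformly chosen $z_i$ in each block. Call the law of the resulting sample $\mathbb P_1$. Let $\mathbb P_0$ be the law of $n$ independent draws from $N(k^{-1/2}\one,I)$.

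\begin{proposition}\label{prop:ld}
Let $n$ be a multiple of $b$ and let $D\ge1$. If $k\ge36D/\eta^2$ and $n\le\eta^2k^2/(36D)^2$, then every polynomial $f$ of degree at most $D$ in the sample satisfies
\[
(\E_{\mathbb P_1}f-\E_{\mathbb P_0}f)^2\le e\,\big(\exp(ek^2/d)-1\big)\operatorname{Var}_{\mathbb P_0}(f).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ld}. For $d=k^3$ and $D=\lceil\ln^2d\rceil$, the factor on the right tends to zero, while $n$ may be as large as $\eta^2\omega^4$ up to logarithms. A successful robust learner would tell the two laws apart: on held-out blocks, the attack $-yk^{-1/2}\one$ reduces every classifier to chance under $\mathbb P_0$. This is evidence that the third term of \eqref{eq:bound} is needed. It is not a lower bound against all polynomial-time algorithms.

\section{Conclusion}

For linear predictors on sub-Gaussian data, the cost of combining the two kinds of robustness depends on how the threat model is given. With a linear description, polynomial time costs at most the square of the clean sample bound, up to logarithms. With attacks and projections alone, it can cost a sample size linear in the dimension. We leave open whether Theorem~\ref{thm:main} extends to all semidefinite descriptions, and whether it can adapt to an unknown ill-conditioned variance proxy. We also do not claim that the floor $\sqrt\eta$ is optimal.

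\appendix

\section{Related Works}\label{app:related}

\textbf{Robust Estimation in General Norms.}
\citet{lm} and \citet{dl} give estimators with near-optimal statistical rates in general norms. These are not known to run in polynomial time. The efficient approach of \citet{scv} requires quadratic maximization over the dual ball, a problem studied by \citet{bln}. The closest result to Theorem~\ref{thm:main} is that of \citet{bdls}, who combine a semidefinite relaxation with entrywise concentration to estimate sparse means. Our proof follows theirs once Theorem~\ref{thm:hull} is available. To our knowledge, no bound polynomial in $\omega$ and $\log r$ was known for general linear descriptions.

\textbf{Extended Formulations.}
The proof of Theorem~\ref{thm:hull} starts from the factorization of slacks of \citet{yan}. Bounding the low-degree part of nonnegative factors is a known route to lower bounds on linear programs \citep{clrs}. \citet{fawzi} uses it for polytopes that approximate the semidefinite cone in mean width. Extracting a linear map by projecting onto the first Gaussian chaos is the idea behind $K$-convexity \citep{pisier}. We use these ideas to obtain a containment for arbitrary polytopes, and from it an algorithm.

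\textbf{Adversarial Robust Learning.}
The Gaussian model without outliers is studied by \citet{schmidt} and \citet{dwr}. Computational separations between standard and robust learning appear in \citet{blpr} and \citet{dnv}. Adding a predictive but fragile feature, as we do in Theorem~\ref{thm:oracle}, is a device from that literature. \citet{mhs} study learning with attack oracles. Their perfect oracle attacks arbitrary classifiers and is stronger than ours. Hiding a small cap from an oracle is classical in convex geometry \citep{brieden}. The Gaussian decoupling in Lemma~\ref{lem:tail} follows \citet{bbod}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

We begin with the standard level-one inequality.

\begin{lemma}\label{lem:level}
If $\varphi:\R^d\to[0,1]$ and $\E\varphi(g)\le p\le e^{-1/2}$, then $|\E[\varphi(g)g]|\le p\sqrt{2\ln(1/p)}$.
\end{lemma}
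\begin{proof}
Let $p'=\E\varphi$, which we may assume to be positive. For a unit vector $u$ and $\theta>0$, Jensen's inequality gives
\[
\exp\big(\theta\,\E[\varphi\ip gu]/p'\big)\le\E[\varphi\, e^{\theta\ip gu}]/p'\le e^{\theta^2/2}/p'.
\]
Taking $\theta=\sqrt{2\ln(1/p')}$ gives $\E[\varphi\ip gu]\le p'\sqrt{2\ln(1/p')}$. The right side is increasing in $p'$ on $(0,e^{-1/2}]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $H(g)=\max_{w\in P}\ip gw$ and $\omega_P=\omega(P)=\E H(g)>0$. By linear programming duality, for each $g$ there is $\lambda(g)\in\R^r_{\ge0}$ such that
\begin{equation}\label{eq:dual}
H(g)-\ip gw=\sum_j\lambda_j(g)\,s_j(w,v)\qquad\text{for all }(w,v)\in\R^d\times\R^p.
\end{equation}
Choose $\lambda(g)$ to be the first optimal basic dual solution in a fixed order of the bases. Each basic solution is one of finitely many linear functions of $g$. So $\lambda$ is measurable and grows at most linearly.

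Put $\alpha_j=\E\lambda_j(g)$ and $c_j=\alpha_j/\omega_P$. Taking expectations in \eqref{eq:dual} gives $\sum_jc_js_j=1$, the first identity in \eqref{eq:bary}. If $\alpha_j=0$, then $\lambda_j=0$ almost surely. For such $j$ we set $u_j=0$, and we omit these indices below.

Let $\cE$ be the event that $\lambda_j(g)\le100r\alpha_j$ for all $j$. By Markov's inequality, $\Pr[\cE^c]\le1/100$. Multiplying \eqref{eq:dual} by $g\one_\cE$ and taking expectations gives
\begin{equation}\label{eq:first}
\beta_0-Sw=\sum_j s_j(w,v)\,\beta_j,
\end{equation}
where $S=\E[gg^\top\one_\cE]$, $\beta_0=\E[H(g)g\one_\cE]$ and $\beta_j=\E[\lambda_j(g)g\one_\cE]$. We bound these three objects in turn.

For a unit vector $u$, Cauchy--Schwarz gives $\E[\ip gu^2\one_{\cE^c}]\le\sqrt3/10$. Hence $S$ is invertible and $\|S^{-1}\|\le5/4$.

Lemma~\ref{lem:level}, applied to $\varphi=\lambda_j\one_\cE/(100r\alpha_j)$ with $p=1/(100r)$, gives $|\beta_j|\le\alpha_j\sqrt{2\ln(100r)}$. Thus $|\beta_j/c_j|\le\omega_P\sqrt{2\ln(100r)}$.

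Let $w_0\in P$ have the largest norm, $\rho$. Since $0\in P$, we have $\omega_P\ge\E\max(0,\ip g{w_0})=\rho/\sqrt{2\pi}$. The function $H$ is $\rho$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\E H^2\le\omega_P^2+\rho^2\le(1+2\pi)\omega_P^2$. By Cauchy--Schwarz,
\[
|\beta_0|\le\sqrt{1+2\pi}\,\omega_P\le\omega_P\sqrt{2\ln(100r)}.
\]

Now define $u_j=S^{-1}(\beta_0-\beta_j/c_j)$. Then $|u_j|\le\frac52\omega_P\sqrt{2\ln(100r)}\le4\omega_P\sqrt{\ln(100r)}$. By the first identity and \eqref{eq:first},
\[
\sum_jc_js_ju_j=S^{-1}\Big(\beta_0-\sum_js_j\beta_j\Big)=w .
\]
This proves \eqref{eq:bary}. A point of $P$ has a lift with nonnegative slacks, so $P\subseteq\conv\{u_j\}$. Since \eqref{eq:bary} consists of polynomial identities, any $\pE$ satisfying \eqref{eq:relax} has
\[
\pE[ww^\top]=\sum_{j,k}c_jc_k\pE[s_js_k]\,u_ju_k^\top .
\]
The coefficients are nonnegative, and they sum to $\pE[(\sum_jc_js_j)^2]=1$.
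\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:base}}\label{app:main}

Let $X_i=z_i^\circ-\mu$, $\widehat\Sigma=\frac1n\sum_iX_iX_i^\top$ and $\Sigma=\E\widehat\Sigma$. By \eqref{eq:subg}, $\Sigma\preceq I$. The first lemma is where Theorem~\ref{thm:hull} enters. The other two are standard arguments, included for completeness.

\begin{lemma}\label{lem:cert}
If $n\ge\Lambda$, then with probability at least $0.95$,
\[
\sup_{M\in\cM_P}\tr(M\widehat\Sigma)\le1+C_0\,\omega^2\Lambda^{3/2}/\sqrt n .
\]
\end{lemma}
\begin{proof}
For $M\in\cM_P$ we have $\tr(M\Sigma)\le\tr M\le1$. By Theorem~\ref{thm:hull},
\[
\tr\big(M(\widehat\Sigma-\Sigma)\big)\le\max_{j,k}u_j^\top(\widehat\Sigma-\Sigma)u_k .
\]
The $u_j$ do not depend on the sample, and $|u_j|^2\le64\omega^2\Lambda$ because $\omega(P)\le2\omega$. By \eqref{eq:subg}, the product $\ip{u_j}{X_i}\ip{u_k}{X_i}$ is sub-exponential with norm at most $C\omega^2\Lambda$. Bernstein's inequality and a union bound over the $r^2$ pairs bound the maximum by $C\omega^2\Lambda(\sqrt{\Lambda/n}+\Lambda/n)$ with probability at least $0.95$.
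\end{proof}

\begin{lemma}\label{lem:filter}
Let $\cM$ be a set of positive semidefinite matrices that contains $ww^\top$ for all $w\in W$. Suppose that $\sup_{M\in\cM}\tr(M\widehat\Sigma)\le\sigma^2$ and $\eta\le1/6$. Then, for every $\eta$-corruption, the final weights of Algorithm~\ref{alg} satisfy
\[
\sup_{w\in W}\Big|\widehat\cR_q(w)-\frac1n\sum_i\ell\big(\ip w{z_i^\circ}-h(w)\big)\Big|\le7\sigma\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of uncorrupted indices and $\mathcal O$ its complement. We claim that the loop preserves
\begin{equation}\label{eq:inv}
\sum_{i\in\mathcal I}(1-q_i)\le\sum_{i\in\mathcal O}(1-q_i).
\end{equation}
This holds initially. It implies $\theta:=\frac1n\sum_{\mathcal I}q_i\ge1-2\eta\ge2/3$.

Suppose that \eqref{eq:inv} holds and that the algorithm finds $M$ with $V:=V_q(M)>4\sigma^2$. Write $|u|_M^2=u^\top Mu$, and let $\bar z_{\mathcal I}$ be the $q$-weighted mean over $\mathcal I$. Since $\sum_iq_i(z_i-\bar z_q)=0$,
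\[
\theta(\bar z_{\mathcal I}-\bar z_q)=-\frac1n\sum_{\mathcal O}q_i(z_i-\bar z_q).
\]
Cauchy--Schwarz then gives $\theta^2|\bar z_{\mathcal I}-\bar z_q|_M^2\le\eta V$. A weighted mean minimizes the weighted sum of squares, so
\[
\frac1n\sum_{\mathcal I}q_i|z_i-\bar z_{\mathcal I}|_M^2\le\frac1n\sum_{\mathcal I}q_i|z_i-\mu|_M^2\le\tr(M\widehat\Sigma)\le\sigma^2 .
\]
Therefore
\[
\frac1n\sum_{\mathcal I}q_i\tau_i=\frac1n\sum_{\mathcal I}q_i|z_i-\bar z_{\mathcal I}|_M^2+\theta|\bar z_{\mathcal I}-\bar z_q|_M^2\le\sigma^2+\frac{\eta V}\theta\le\frac V2 .
\]
The update removes weight $q_i\tau_i/\tau_*$ from index $i$. It thus removes no more from $\mathcal I$ than from $\mathcal O$, which proves the claim.

At termination, $V_q(ww^\top)\le5\sigma^2$ for all $w\in W$. Fix $w\in W$ and let $\phi(z)=\ell(\ip wz-h(w))$. Let $\nu_1$ be the normalized $q$-weighted empirical measure, and let $\nu_2$ be the empirical measure of the clean sample. A $1$-Lipschitz map does not increase variance, and $\sum_iq_i\ge2n/3$. Hence $\operatorname{Var}_{\nu_1}\phi\le7.5\sigma^2$ and $\operatorname{Var}_{\nu_2}\phi\le\sigma^2$.

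Let $\nu$ be the normalized $q$-weighted measure on $\mathcal I$. For $k=1,2$ we have $\nu\le\nu_k/\theta$, so $\chi^2(\nu\|\nu_k)\le1/\theta-1\le3\eta$. By Cauchy--Schwarz, $|\E_\nu\phi-\E_{\nu_k}\phi|\le\sqrt{3\eta\operatorname{Var}_{\nu_k}\phi}$. The two bounds add up to at most $\sqrt3(\sqrt{7.5}+1)\sigma\sqrt\eta\le7\sigma\sqrt\eta$.
\end{proof}

We use Talagrand's comparison inequality \citep[Section 8.6]{ver} in the following form. Let $T$ be a symmetric subset of the Euclidean unit ball, and let the random vector $X$ satisfy $\E e^{\ip vX}\le e^{|v|^2/2}$ for all $v$. Then
\begin{equation}\label{eq:tal}
\Pr\Big[\sup_{v\in T}\ip vX>C(\omega(T)+s)\Big]\le2e^{-s^2}\qquad\text{for all }s\ge0.
\end{equation}

\begin{lemma}\label{lem:uc}
Let $n\ge2$, and let $\psi$ range over all convex, non-increasing, $1$-Lipschitz functions. With probability at least $0.95$,
\[
\sup_{w\in W}\sup_\psi\Big|\frac1n\sum_i\psi(\ip w{X_i})-\E\psi(\ip w{X_1})\Big|\le C\,\frac{\omega+\sqrt{\ln n}}{\sqrt n}.
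\]
\end{lemma}
\begin{proof}
Put $\psi_\kappa(s)=[\kappa-s]_+-[\kappa]_+$ for $\kappa\in\R$, and $\psi_\infty(s)=-s$. Let $\pi$ be the measure on $(-\infty,\infty]$ with $\pi((s,\infty])=-\psi'_+(s)$. It has mass at most one, and $\psi-\psi(0)=\int\psi_\kappa\,d\pi(\kappa)$. So it suffices to treat the functions $\psi_\kappa$.

By symmetrization, the expected supremum is at most $\frac2n\E\sup_{w,\kappa}|\sum_i\xi_i\psi_\kappa(\ip w{X_i})|$, where the $\xi_i$ are independent uniform signs. Condition on the sample and let $K=\max_i\sup_{w\in W}|\ip w{X_i}|$. On $[-K,K]$ we have $\psi_\kappa=\psi_K$ for $\kappa\ge K$ and $\psi_\kappa=\psi_{-K}$ for $\kappa\le-K$. We may therefore restrict to $|\kappa|\le K$. The contraction inequality for $[\,\cdot\,]_+$ gives
\[
\E_\xi\sup_{w,\,|\kappa|\le K}\Big|\sum_i\xi_i\psi_\kappa(\ip w{X_i})\Big|\le2\,\E_\xi\sup_{w\in W}\Big|\Big\langle w,\sum_i\xi_iX_i\Big\rangle\Big|+3K\sqrt n .
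\]
Inequality \eqref{eq:tal} applies to $n^{-1/2}\sum_i\xi_iX_i$, so the first term has expectation at most $C(\omega+1)\sqrt n$. Applying \eqref{eq:tal} to each $X_i$, with a union bound, gives $\E K\le C(\omega+\sqrt{\ln n})$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:cert} and~\ref{lem:uc} hold together with probability at least $0.9$, and they depend only on the clean sample. For each $w$, apply Lemma~\ref{lem:uc} to $\psi(s)=\ell(s+\ip w\mu-h(w))$. Together with Lemma~\ref{lem:filter}, this gives
\begin{equation}\label{eq:generic}
\sup_{w\in W}|\widehat\cR_q(w)-\cR(w)|\le C\,\frac{\omega+\sqrt{\ln n}}{\sqrt n}+7\sigma\sqrt\eta .
\end{equation}
Since $\sigma\sqrt\eta\le\sqrt\eta+\sqrt{C_0}\,(\eta^2\omega^4\Lambda^3/n)^{1/4}$, we obtain \eqref{eq:bound}. The excess risk is at most twice the uniform deviation plus $1/\sqrt n$.

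It remains to check the running time. After removing redundant auxiliary variables we have $p\le r$. We add box constraints on $v$, of polynomial bit length, that leave $P$ unchanged. This at most triples $r$, which we absorb into $C_0$. We then compute the affine hull of the lifted polytope and solve \eqref{eq:relax} in coordinates on that hull. The resulting set of matrices lies between $\{ww^\top:w\in W\}$ and $\cM_P$, so the analysis above applies to it.

The feasible region of this semidefinite program is bounded, by the trace constraint and the products of the box constraints. It has a strictly feasible point: take the moments of a small ball in the relative interior, near a lift of $w=0$. Both facts hold with radii of polynomial bit length. The ellipsoid method therefore returns a feasible, nearly optimal $M$ in polynomial time. To keep bit lengths bounded, we round the weights down to a fixed polynomial precision, for which the total loss of weight is at most $1/100$. If $\mathcal O$ is empty, there are no updates. Otherwise $\eta n\ge1$, and rounding changes only the constants in Lemma~\ref{lem:filter}, after $C_0$ and the level $\sigma^2$ are doubled. The final step minimizes a convex Lipschitz function over $W$, for which the subgradients of $h$ provide a separation oracle.
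\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Part (i) is Lemma~\ref{lem:uc}. For the other parts, let $T$ be $W$ or $B_2$. Then
\[
\sqrt n\,\sup_{w\in T}(w^\top\widehat\Sigma w)^{1/2}=\sup_{|\theta|\le1,\,w\in T}\sum_i\theta_i\ip w{X_i}.
\]
The concatenated vector $(X_1,\dots,X_n)$ satisfies the hypothesis of \eqref{eq:tal}. By Chevet's inequality \citep[Section 8.7]{ver}, the set $\{\theta\otimes w:|\theta|\le1,\ w\in T\}$ has width at most $C(\omega(T)+\sqrt n)$. So $\sup_{w\in T}w^\top\widehat\Sigma w\le C(1+\omega(T)^2/n)$ with probability at least $0.95$. Now apply \eqref{eq:generic}, using $\omega(B_2)\le\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\textbf{The instance.}
Draw $t\sim N(0,I/d)$, put $R=\sqrt d/L\ge6$, and let
\[
U=\{\delta:\ |\delta|\le R,\ |\ip\delta t|\le1\}.
\]
The label $y$ is uniform. Independently, $z\sim N(6e_1+6t,I)$, and $x=yz$. Write $n=mb$ and split the sample into $m$ blocks of size $b$. In each block, the adversary picks one index uniformly and independently, and subtracts $6bt$ from that $z_i$.

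Let $Z$ be the $n\times d$ matrix with rows $z_i-6e_1$. Then
\[
Z=at^\top+G,
\]
where $G$ has i.i.d.\ standard Gaussian entries and $a,t,G$ are independent. The vector $a\in\R^n$ has $m$ independent blocks. Each block is uniform on $\{6(\one-be_j):1\le j\le b\}$, so it has mean zero and squared norm
\[
A^2=36\,b(b-1).
\]
In particular, $|a|^2=mA^2$ is deterministic. The training set is a function of $Z$ and the labels, and the labels are independent of $(a,t,G)$.

Throughout, we take $c$ small and $L_0$ large in terms of $b$. Thus $m/d$ is small, and $d\ge36L_0^2$ is large.

Let $(a',t')$ be an independent copy of $(a,t)$, and let $Y=\ip a{a'}$. It is a sum of $m$ i.i.d.\ centered variables bounded by $A^2$. Let $\E_0$ denote expectation when $Z$ is a standard Gaussian matrix. The likelihood ratio of $Z$ given $a$ is
\[
\mathcal L_a(Z)=\E_t\exp\big(a^\top Zt-|a|^2|t|^2/2\big).
\]
Gaussian integration gives
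\begin{equation}\label{eq:kernel}
\E_0[\mathcal L_a\mathcal L_{a'}]=\E_{t,t'}e^{Y\ip t{t'}}=(1-Y^2/d^2)^{-d/2}.
\end{equation}

We first show that the posterior mean of $a$ is bounded, and then that the posterior of $t$ is sub-Gaussian at scale $d^{-1/2}$ in every direction.

\begin{lemma}\label{lem:mean}
Let $\bar a=\E[a\mid Z]$. If $e^2A^4m/d\le1/4$, then $\E|\bar a|\le A$.
\end{lemma}
\begin{proof}
By Bayes' rule, $\E|\bar a|=\E_0|\E_a[\mathcal L_a\,a]|$. Cauchy--Schwarz and \eqref{eq:kernel} give
\[
(\E|\bar a|)^2\le\E\big[Y(1-Y^2/d^2)^{-d/2}\big]=\sum_{k\ge1}\gamma_k\,\E Y^{2k+1},
\]
where
\[
\gamma_k=\frac{\frac d2(\frac d2+1)\cdots(\frac d2+k-1)}{k!\,d^{2k}}\le\Big(\frac{e(d/2+k)}{kd^2}\Big)^k .
\]
The term $k=0$ vanishes because $\E Y=0$. The series converges absolutely because $|Y|\le mA^2\le d/2$.

Suppose first that $k\le m$. Expand $Y^{2k+1}$ over tuples of block indices. A tuple contributes only if no index occurs exactly once, and then it has at most $k$ distinct indices. There are at most $\binom mkk^{2k+1}\le k(emk)^k$ such tuples, and each contributes at most $A^{4k+2}$. Also $\gamma_k\le(e/(kd))^k$, since $k\le d/2$.

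If $k>m$, then $\gamma_k\le(e/(md))^k$ and $|Y|^{2k+1}\le(mA^2)^{2k+1}$.

In both cases the $k$th term is at most $A^2k(e^2A^4m/d)^k\le A^2k4^{-k}$. These bounds sum to less than $A^2$.
\end{proof}

Call $Z$ \emph{regular} if $|\bar a|\le100A$ and all $n$ singular values of $Z$ lie within $\sqrt d/(8A^2)$ of $\sqrt d$.

\begin{lemma}\label{lem:tail}
If $Z$ is regular and $L\ge400A$, then for every unit vector $p$,
\[
\Pr\big[\sqrt d\,|\ip pt|>L\ \big|\ Z\big]\le2\exp\big(-L^2/(72A^2)\big).
\]
\end{lemma}
\begin{proof}
Put $d'=d+mA^2$. Completing the square in $t$ shows two things. Given $(Z,a)$, the vector $t$ has law $N(Z^\top a/d',I/d')$. Given $Z$, the law of $a$ is its prior reweighted by $\exp(a^\top ZZ^\top a/(2d'))$.

Since $|a|$ is constant, we may replace this weight by $\exp(a^\top Ja/2)$, where
\[
J=\big(ZZ^\top-\lambda_{\min}(ZZ^\top)I\big)/d' .
\]
Regularity gives $0\preceq J\preceq I/(2A^2)$.

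Let $\Psi(u)=\ln\E e^{\ip ua}$ under the prior. Its Hessian is block diagonal, and each block is the covariance of a random vector of norm $A$. Hence $\nabla^2\Psi\preceq A^2I$. For a standard Gaussian vector $\xi\in\R^n$, define
\[
F(u)=\ln\E_a\exp\big(a^\top Ja/2+\ip ua\big)=\ln\E_\xi\exp\Psi(J^{1/2}\xi+u).
\]
The function
\[
(\xi,u)\mapsto\Psi(J^{1/2}\xi+u)-|\xi|^2/2-A^2|u|^2
\]
is concave. Indeed, its second derivative in a direction $(\xi_1,u_1)$ is at most
\[
A^2|J^{1/2}\xi_1+u_1|^2-|\xi_1|^2-2A^2|u_1|^2\le(2A^2\|J\|-1)|\xi_1|^2\le0 .
\]
By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. So $F(u)-A^2|u|^2$ is concave. Since $\nabla F(0)=\bar a$, we get
\[
\ln\E[e^{\ip ua}\mid Z]=F(u)-F(0)\le\ip{\bar a}u+A^2|u|^2 .
\]

Given $Z$, we can write $\sqrt d\ip pt=\ip ua+\zeta$. Here $u=\sqrt d\,Zp/d'$ has norm at most $2$, and $\zeta$ is a centered Gaussian of variance at most one that is independent of $a$. Thus, for all real $\theta$,
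\[
\ln\E\big[e^{\theta\sqrt d\ip pt}\mid Z\big]\le200A|\theta|+\tfrac92A^2\theta^2 .
\]
The Chernoff bound gives $2\exp(-(L-200A)^2/(18A^2))$, and $L-200A\ge L/2$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $z'=6t+g'$, where $g'$ is a fresh standard Gaussian vector. For $c$ small enough and $L_0$ large enough, the law of $(Z,z')$ is within total variation distance $0.01$ of the standard Gaussian law.
\end{lemma}
\begin{proof}
Append the entry $6$ to $a$, so that $Y$ becomes $Y+36$ in \eqref{eq:kernel}. We have $|Y+36|\le d/2$, and $-\ln(1-s)\le2s$ for $0\le s\le1/4$. Therefore
\[
1+\chi^2=\E\big(1-(Y+36)^2/d^2\big)^{-d/2}\le e^{2\cdot36^2/d}\,\E e^{2Y^2/d}\le e^{2\cdot36^2/d}\,(1-4mA^4/d)^{-1/2}.
\]
The last step uses that $Y$ is sub-Gaussian with variance proxy $mA^4$, by Hoeffding's lemma. The right side tends to one as $m/d\to0$ and $d\to\infty$. Finally, total variation is at most $\frac12\sqrt{\chi^2}$.
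\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\cE$ be the event that $0.99\le|t|\le1.01$ and $|t_1|\le0.01$. It has probability at least $0.999$ for large $d$.

(i) Work on $\cE$. The inclusions for $U$ are immediate. The set $\{h\le1\}$ is the polar of $U$, which equals $\conv(R^{-1}B_2\cup\{\pm t\})$. Hence $\omega\le\sqrt d/R+|t|\le L+2$.

The vector $w=t/1.01$ belongs to $W$. Its margin $\ip wz-h(w)$ is Gaussian with variance at most one and mean at least $(6\cdot0.99^2-0.06-1)/1.01>4.7$. So its risk for $\ell(s)=[1-s]_+$ is below $0.001$. The first coordinate of $z$ has mean at least $5.9$ and variance one, which gives the claim about $\operatorname{sign}(x_1)$.

(ii) We first check that $Z$ is usually regular. By the standard bound for Gaussian matrices \citep[Section 7.3]{ver}, all singular values of $G$ are within $\sqrt n+s$ of $\sqrt d$ with probability at least $0.999$, for a large absolute constant $s$. On $\cE$, adding $at^\top$ moves them by at most $1.01A\sqrt m$. The total deviation is at most $\sqrt d/(8A^2)$ by our choice of constants. Together with Lemma~\ref{lem:mean} and Markov's inequality, this shows that $Z$ is regular with probability at least $0.988$.

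Now run the algorithm on the same data and coins, but answer its calls as if the threat model were the ball $RB_2$, with the same limit on the number of calls. The queries of this simulated run, and its output $f$, are functions of $Z$, the labels and the coins. Given these, $t$ has its posterior law given $Z$. By Lemma~\ref{lem:tail} and a union bound, the probability that some simulated query $p$ has $|\ip pt|>|p|/R$ is at most
\[
0.012+2\exp\big(cL^2-L^2/(72A^2)\big)\le0.017 .
\]

Suppose that a query satisfies $|\ip pt|\le|p|/R$. The two possible answers for the ball are $Rp/|p|$ and $\min(1,R/|p|)\,p$, and both lie in $U$. Since $U\subseteq RB_2$, they are also the unique correct answers for $U$. By induction on the calls, the real and simulated runs coincide with probability at least $0.983$.

On $\cE$, the perturbation $-6ye_1$ lies in $U$. It turns a fresh test input into $yz'$, with $z'$ as in Lemma~\ref{lem:tv}. If $(Z,z')$ were standard Gaussian, the pair $(f,yz')$ would be independent of $y$, and $f$ would err with probability exactly $1/2$. By Lemma~\ref{lem:tv}, $\Pr[f(yz')\ne y]\ge0.49$. The expected robust error of the real run is therefore at least $0.49-0.017-0.001>0.45$.
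\end{proof}

\subsection{Proof of Proposition~\ref{prop:ld}}\label{app:ld}

After subtracting $k^{-1/2}\one$ from each example, the sample is $at^\top+G$ under $\mathbb P_1$ and $G$ under $\mathbb P_0$, with $a$ and $G$ as in Appendix~\ref{app:oracle}. We use the following formula \citep{kwb}. For a random signal $S$ in standard Gaussian noise, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm
\[
\Gamma=\sum_{j=0}^D\frac{\E\ip S{S'}^j}{j!},
\]
where $S'$ is an independent copy of $S$. By Cauchy--Schwarz, $(\E_{\mathbb P_1}f-\E_{\mathbb P_0}f)^2\le(\Gamma-1)\operatorname{Var}_{\mathbb P_0}(f)$.

Here $\ip S{S'}=YK/k$, where $K$ is the size of the intersection of two independent supports. Every moment $\E Y^j=|\E a^{\otimes j}|^2$ is nonnegative. For each value $K\ge1$ we therefore have
\[
\sum_{j=0}^D\frac{(K/k)^j\,\E Y^j}{j!}\le\max(1,K/D)^D\,\E e^{YD/k}\le e^K\,\E e^{YD/k}.
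\]
For $K=0$ the sum equals one.

We can write $Y=36b^2(N-m/b)$ with $N\sim\operatorname{Bin}(m,1/b)$ and $m=n/b$. Put $\theta=36b^2D/k$, which is at most one by assumption. Then
\[
\E e^{YD/k}\le\exp\Big(\frac mb(e^\theta-1-\theta)\Big)\le\exp\Big(\frac{m\theta^2}b\Big)=\exp\Big(\frac{n(36bD)^2}{k^2}\Big)\le e .
\]
Finally, $\Pr[K=s]\le\binom ks(k/d)^s\le(k^2/d)^s/s!$. Hence
\[
\Gamma-1\le e\sum_{s\ge1}\frac{(ek^2/d)^s}{s!}=e\big(\exp(ek^2/d)-1\big).\tag*{$\square$}
\]

\subsection{Examples of Threat Models}\label{app:examples}

\textbf{From the Threat Model to the Hypothesis Set.}
Let $U'=\{\delta:\exists v,\ F\delta+F'v\le\beta\}$ have $r_0$ inequalities, with $U'\subseteq U\subseteq2U'$. We may assume that $v$ has at most $r_0$ coordinates. Since $U'$ is bounded and nonempty, $d\le r_0$. By duality, its support function is
\[
h'(w)=\min\{\beta^\top\lambda:\ \lambda\ge0,\ F^\top\lambda=w,\ F'^\top\lambda=0\}.
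\]
So $\{h'\le B\}$ has a linear description of size at most $5r_0+1$. \citet{btn} construct a polytope $Q$ with $B_2\subseteq Q\subseteq2B_2$ and a linear description of size $O(d)$. Since $h'\le h\le2h'$, the set $P=\{h'\le B\}\cap Q$ satisfies \eqref{eq:sandwich} and has a description of size $O(r_0)$.

\textbf{Combined Attacks.}
The $\ell_1$ and $\ell_\infty$ balls have descriptions of size $O(d)$, and so does the $\ell_2$ ball up to a factor of two. Moving a bounded amount of mass along the edges of a pixel graph gives a linear image of an $\ell_1$ ball. Linear images, intersections, Minkowski sums and convex hulls of unions all preserve the factor of two. Each operation adds the sizes of the descriptions involved, plus a number of inequalities linear in the ambient dimensions. Theorem~\ref{thm:main} thus applies to any polynomial-size combination of these attacks, after any known whitening.

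\textbf{Anisotropic Data.}
Consider an $\ell_\infty$ attack of radius $\epsilon$, with $B=1$ and variance proxy $\Sigma_0=I+K\Pi$, where $\Pi$ is an orthogonal projection of rank $\rho$. Entrywise concentration in the pixel basis gives a sample bound that grows with $K$. In the original coordinates, however, every $w\in W$ has $\|w\|_1\le1/\epsilon$ and $K|\Pi w|^2\le1$. Writing the noise as $g+\sqrt K\,\Pi g'$ gives
\[
\omega\le\frac{\sqrt{2\ln(2d)}}\epsilon+\sqrt\rho .
\]
The bound of Theorem~\ref{thm:main} is therefore independent of $K$ and polylogarithmic in $d$.

\end{document}
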